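# Stabilizability of Aperiodic Sampled-Data Systems Is Undecidable and the Jitter Margin Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether a multi-input linear plant with rational matrices can be stabilized through a zero-order hold when the sampling intervals vary in a given range, even if the full state is measured. This holds for impulsive controllers with constant matrices, for clock-dependent controllers, and for arbitrary causal controllers. Moreover, no algorithm approximates the largest tolerable jitter of all such plants within any constant factor. The plants in our proof have high order and contain undamped modes.

## 1 Introduction

In networked and embedded control, the time between two samples is often known only to lie in an interval. A basic question is how wide this interval may be before no controller can stabilize the plant. The large literature on such systems is surveyed by Hetel et al. (2017). Design conditions are given, e.g., by Fujioka and Nakai (2010), Briat (2013) and Schwarzmann and Lunze (2026). Holicki and Scherer (2020) derive linear matrix inequalities (LMIs) for impulsive controllers with clock-dependent or constant matrices, and compare the two classes by the largest sampling interval that can be certified. All these conditions are sufficient for stabilizability. One would like to know how far they are from the true limit.

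In this paper we show that the true limit cannot be computed, not even roughly. For every $R\in\mathbb N$ we construct a rational state matrix and a number $\varepsilon>0$ such that no algorithm can tell the following two kinds of input matrices apart:

- those for which an impulsive controller with constant matrices tolerates the jitter $R\varepsilon$;
- those for which no causal controller tolerates the jitter $\varepsilon$.

The closest earlier results concern switched systems. Boundedness of all trajectories is undecidable in discrete time (Blondel and Tsitsiklis, 2000) and in continuous time (arXiv:2612.44214). Stabilizability is undecidable if the switching signal is the control (Jungers and Mason, 2017). For feedback under arbitrary switching, Alves Lima et al. (2025) give an asymptotically exact hierarchy of LMIs. To the best of our knowledge, the decidability of sampled-data stabilizability has not been settled.

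For switched systems, hardness of analysis passes to synthesis by setting the input matrix to zero. No such shortcut is available here. The uncontrolled motion $e^{At}x(0)$ does not depend on the sampling, so the difficulty must enter through the input and persist for every controller. We achieve this with a bank of oscillators that confines all critical sampling sequences to a prescribed graph.

Like Blondel and Tsitsiklis (2000), we reduce from the emptiness problem for probabilistic automata. We also use a separation argument familiar from the construction of martingale measures in finance (Harrison and Pliska, 1981), and the polytopic controller realization of Blanchini et al. (2009).

**Outline.** Section 2 introduces the system class and a dual obstruction to stabilizability. Section 3 states the main result. Section 4 constructs the plants and proves it, and Section 5 gives a small example. Technical proofs are collected in the appendix.

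**Notation.** We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and use the inner product $\langle x,y\rangle=\operatorname{Re}x^*y$. Matrices over $\mathbb Q(\mathrm i)$ then become rational matrices. The standard unit vectors are $e_i$, and $\mathbb E$ denotes expectation. Irrelevant entries are written as "$\bullet$".

## 2 Analysis

For sampling instants $0=t_0<t_1<\dots$ we consider
$$
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=u_k\ \text{ for } t\in[t_k,t_{k+1}), \tag{1}
$$
under the range dwell-time condition
$$
\tau_k:=t_{k+1}-t_k\in\mathcal I=[T_{\min},T_{\max}]\subset(0,\infty). \tag{2}
$$
We write $x_k:=x(t_k)$. A *causal controller* chooses $u_k$ as an arbitrary function of $t_0,\dots,t_k$ and of the trajectory $x$ on $[0,t_k]$. It *stabilizes* (1) if $x(t)\to0$ for every $x(0)$ and every sequence satisfying (2). No linearity, continuity or uniformity is required.

An *impulsive LTI controller* has constant matrices and the form
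$$
\dot x_c=A^cx_c,\qquad
\begin{pmatrix}x_c(t_k)\\ u_k\end{pmatrix}
=\begin{pmatrix}A_J^c&B_J^c\\ C_J^c&D_J^c\end{pmatrix}
\begin{pmatrix}x_c(t_k^-)\\ x_k\end{pmatrix}. \tag{3}
$$
It *stabilizes exponentially* if the closed loop is exponentially stable, uniformly over all sequences satisfying (2). The clock-dependent controllers of Holicki and Scherer (2020) lie between these two classes.

Our plants have the structure
$$
A=\operatorname{diag}(A_0,A_1),\qquad A_0^*=-A_0,\qquad B=A\Pi, \tag{4}
$$
with an orthogonal projection $\Pi$. We partition vectors accordingly as $x=(x^0,x^1)$. At the sampling instants,
$$
x_{k+1}=e^{A\tau_k}(x_k+\Pi u_k)-\Pi u_k. \tag{5}
$$

**Lemma 1.** *Assume (4). Suppose that some feedback $u_k=Kx_k^1$ makes the $x^1$-part of (5) exponentially stable, uniformly over all sequences satisfying (2). Then at least one of the following holds.*

*(i) There are $C>0$ and $\rho\in(0,1)$ such that, for each $x_0$, some inputs $u_k(\tau_0,\dots,\tau_{k-1})$ give $|x_k|\le C\rho^k|x_0|$ for all $k$ and all sequences satisfying (2).*

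*(ii) There are a random sequence $(\tau_k)$ in $\mathcal I$ and bounded random vectors $\lambda_k$, measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by $\tau_0,\dots,\tau_{k-1}$, such that $\lambda_0^0\ne0$ and, almost surely for all $k$,*
$$
\lambda_k^0=e^{A_0t_k}\lambda_0^0,\qquad
\lambda_k=\mathbb E\big[e^{A^*\tau_k}\lambda_{k+1}\mid\mathcal F_k\big],\qquad
\Pi\lambda_k=\Pi\lambda_0. \tag{6}
$$

For a constant sampling period, (ii) describes an undamped mode that the sampling makes uncontrollable. Random sequences produce much richer obstructions, and we will use them to carry out a computation.

## 3 Synthesis

### 3.1 Impulsive LTI Controller Design

The inputs in Lemma 1(i) need not depend linearly on the initial state. If the controller order is free, this gives no advantage.

**Lemma 2.** *If (1) has property (i) of Lemma 1, then some controller (3) stabilizes it exponentially.*

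The proof follows the polytopic construction of Blanchini et al. (2009) and uses a chain of integrators to generate the dependence on the elapsed time.

### 3.2 Limits of Controller Design

We can now state our main result.

**Theorem 3.** *For every $R\in\mathbb N$ there exist $n\in\mathbb N$, a matrix $A\in\mathbb Q^{n\times n}$ and a rational $\varepsilon\in(0,1/R)$ with the following property. No algorithm that receives $B\in\mathbb Q^{n\times n}$ decides which of the following statements is true, even if it is promised that one of them is.*

*(a) Some controller (3) stabilizes (1) exponentially for $\mathcal I=[1-R\varepsilon,1+R\varepsilon]$.*

*(b) No causal controller stabilizes (1) for $\mathcal I=[1-\varepsilon,1+\varepsilon]$.*

*This remains true under the additional promise that (1) is stabilizable for every constant sampling period in $[1-R\varepsilon,1+R\varepsilon]$.*

Let $\mathcal C$ be any class of causal controllers that contains all controllers (3). The *jitter margin* $J_{\mathcal C}(A,B)$ is the supremum of all $\eta\in[0,1)$ for which some member of $\mathcal C$ stabilizes (1) with $\mathcal I=[1-\eta,1+\eta]$.

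**Corollary 4.** *For every such class $\mathcal C$ the following hold.*

*(i) There are fixed rational $A$, $T_{\min}$, $T_{\max}$ for which it is undecidable, given a rational $B$, whether some member of $\mathcal C$ stabilizes (1).*

*(ii) For no $\varrho\ge1$ is there an algorithm that returns a rational number in $[J_{\mathcal C}/\varrho,\ \varrho J_{\mathcal C}]$ for all rational $(A,B)$ with $J_{\mathcal C}>0$.*

*(iii) There are fixed rational $A$, $T_{\min}$ and $\varepsilon>0$ for which no algorithm computes from $B$, up to the error $\varepsilon$, the supremum of all $T_{\max}$ that admit a stabilizing controller in $\mathcal C$.*

**Proof.** For (i) take $R=1$. For (ii) take $R>\varrho^2$. Then $J_{\mathcal C}\ge R\varepsilon$ in case (a) and $J_{\mathcal C}\le\varepsilon$ in case (b), so an approximation would separate the cases. The additional promise ensures $J_{\mathcal C}>0$, because a static gain that stabilizes for the period $1$ tolerates small jitter. For (iii) take $R=4$ and $T_{\min}=1-\varepsilon$. The supremum is at least $1+4\varepsilon$ in case (a) and at most $1+\varepsilon$ in case (b). ∎

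**Remark 5.**

- Every terminating sufficient test is conservative by an arbitrarily large factor. For each $R$, it fails to certify the jitter $\varepsilon$ for some plant that tolerates $R\varepsilon$. This applies, e.g., to sum-of-squares relaxations of fixed degree. A hierarchy of such tests may be asymptotically exact, but the required level has no computable bound.
- Since (1) is a special impulsive system, the results also apply to output-feedback design for impulsive systems with range dwell-time.
- The hold is essential. Without it, the controller can simulate the plant between the state samples, and the question reduces to stabilizability of $(A,B)$.

## 4 Reduction to Sampled-Data Systems

### 4.1 A Word Problem and Its Graph

An *instance* consists of $M_1,M_2\in\mathbb Q^{d\times d}$ and $a_0,c\in\mathbb Q^d$. It is *nonnegative* if $c^TM_wa_0\ge0$ for every product $M_w$ of the matrices $M_1,M_2$, including the empty product.

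**Lemma 6.** *For $d=18$ it is undecidable whether an instance is nonnegative.*

This restates Theorem 1(c) of Rote (2024), which improves the dimension in Blondel and Canterini (2003). That theorem concerns two rational stochastic $18\times18$ matrices, a rational distribution $a_0$ and a $0$-$1$ vector $f$. It says that it is undecidable whether some product $P$ of the matrices satisfies $a_0^TPf>1/18$. To obtain Lemma 6, transpose the matrices and put $c=\frac1{18}(1,\dots,1)^T-f$.

We fix $d=18$; the construction also works for smaller $d$. After positive scaling we may assume $|a_0|_\infty\le1$, $|c|_1\le1$ and $\|M_l\|_\infty\le1$.

Let $r:=3d+2$. A *label* is a vector $y=(a,b_1,b_2,\theta,\kappa)\in\mathbb R^r$ with $a,b_1,b_2\in\mathbb R^d$. We define a graph with four stages and three lanes: $\mathsf C$ (computation), $\mathsf E$ (exchange) and $\mathsf S$ (storage). Each node $z$ has an affine set $\mathcal Y_z$ of labels. In the table, semicolons separate nodes, and $a,b,b_1,b_2,\theta,\kappa$ range freely where they appear.

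| Stage | Lane $\mathsf C$ | Lane $\mathsf E$ | Lane $\mathsf S$ |
|---|---|---|---|
| 0 | $(a,0,0,0,\kappa)$ | none | one node for each $\pm e_i$ |
| 1 | *letters* $(0,b,0,0,-1)$; $(0,0,b,0,-1)$ | *product* $(a,-M_1a,-M_2a,-c^Ta,-1)$; *test* $(0,0,0,1,-1)$; *trigger* $(0,0,0,0,1)$ | $(a,b_1,b_2,\theta,-1)$ |
| 2 | $(0,b_1,b_2,0,0)$; $(0,b_1,b_2,0,-1)$; *start* $(0,a_0,0,0,1)$ | none | one node for each $\pm e_i$ except $+e_r$ |
| 3 | $(a,0,0,0,\kappa)$ | $(-b_1-b_2,b_1,b_2,0,\kappa)$ | $\mathbb R^r$ |

There is an arc from each node to each node of the next stage (modulo 4), unless one of the two lies in $\mathsf C$ and the other in $\mathsf S$.

A *labelled tree* is a rooted tree in which every vertex has finitely many children and at least one. Every vertex carries a node $z$ and a label $y\in\mathcal Y_z$. Its children carry successors of $z$, and their labels $y_j$ satisfy
$$
y=\sum_j\alpha_jy_j\quad\text{with}\quad\alpha_j>0,\quad\sum_j\alpha_j>1.
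$$

**Lemma 7.** *(a) If a labelled tree exists, the instance is nonnegative.*

*(b) If the instance is nonnegative, there are nonempty sets $\mathcal G_z\subset\{y\in\mathcal Y_z:|y|_\infty\le1\}$ with the following property. Every $y\in\mathcal G_z$ is a nonnegative combination, of total weight at most $56$, of elements of the sets $\mathcal G_{z'}$ of the successors $z'$ of $z$. Moreover, $0$ is a convex combination of such elements.*

**Proof.** (a) Let $\mathcal V_s$ be the convex cone generated by the labels that occur in the tree in lane $\mathsf C$ of stage $s$. Stages 0 and 2 have no lane $\mathsf E$, so $\mathcal V_3\subset\mathcal V_0$ and $\mathcal V_1\subset\mathcal V_2$. Put $\mathcal V:=\{b_1+b_2:y\in\mathcal V_2\}$.

Suppose that the trigger does not occur. Then $\kappa=-1$ at all vertices of stage 1. Expanding one of them over four generations writes $-1$ as a combination of $-1$'s with total weight larger than one, which is impossible. So the trigger occurs. It has a child with $\kappa>0$, which can only be the start node. Hence $a_0\in\mathcal V$.

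Now let $\bar a=b_1+b_2$ for some $y\in\mathcal V_2$. Then $y=y'+y''$, where $y'\in\mathcal V_3$ and $y''$ lies in the subspace of lane $\mathsf E$ of stage 3. The map $y\mapsto a+b_1+b_2$ vanishes at $y''$, so $y'=(\bar a,0,0,0,\bullet)$.

Since $y'\in\mathcal V_0$, it is a nonnegative combination of labels occurring in lanes $\mathsf C$ and $\mathsf E$ of stage 1. Only the product node contributes to the first component. Its total contribution is therefore $(\bar a,-M_1\bar a,-M_2\bar a,-c^T\bar a,\bullet)$. Comparing the other components shows that the test node has total weight $c^T\bar a$, and that the $l$-th letter node contributes an element of $\mathcal V_1\subset\mathcal V_2$ with $b_1+b_2=M_l\bar a$.

Thus $c^T\bar a\ge0$ and $M_l\bar a\in\mathcal V$ for all $\bar a\in\mathcal V$. This proves (a).

(b) The convex cone $\mathcal K:=\{a:c^TM_wa\ge0\text{ for all }w\}$ contains $a_0$ and is invariant under $M_1$ and $M_2$. Let $\mathcal G_z$ consist of all $y\in\mathcal Y_z$ with $|y|_\infty\le1$. In lane $\mathsf C$ we also require $a,b_1,b_2\in\mathcal K$. The representations are as follows.

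- *Stage 0, lane $\mathsf C$.* Use the product label with parameter $a$ and the letter labels with parameters $M_1a$ and $M_2a$, each with weight 1. Add the test with weight $c^Ta\in[0,1]$ and the trigger with weight $\kappa+3+c^Ta\in[2,5]$.
- *Stage 0, lane $\mathsf S$.* Use $(a,b_1,b_2,\theta,-1)$ with weight 1 and the trigger with weight $\kappa+1$.
- *Stage 1.* Lane $\mathsf C$ passes its label on unchanged. The trigger uses the start node and cancels $a_0$ by signed unit vectors. All other labels have $\kappa=-1$ and are combinations of the available signed unit vectors.
- *Stage 2.* Lane $\mathsf S$ passes its label on. Lane $\mathsf C$ uses $\frac12(b_1+b_2,0,0,0,0)$ and $\frac12(-b_1-b_2,b_1,b_2,0,\kappa)$, each with weight 2.
- *Stage 3.* Lane $\mathsf C$ passes its label on, and the other lanes use signed unit vectors.

All total weights are at most $\max(9,r)\le56$. Finally, from stage 0 we obtain $0$ as the mean of the trigger and the product label with $a=0$. From every other node, either the label $0$ or the pair $\pm e_1$ is available. ∎

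### 4.2 The Sampling Instants

We now place the graph on the time axis. Fix $R$ and put $L:=20R^2$ and $T:=\pi/(2L)$. There are $4L$ *layers* $k=0,\dots,4L-1$, indexed modulo $4L$. Layer $k$ has sites at the *heights*
$$
0,\quad j,\quad 2L-j,\quad 2L,\qquad\text{where } j:=k\bmod 2L .
$$
These form two horizontal lines and two diagonals that cross at height $L$.

Layer $sL$ hosts the nodes of stage $s$, with the lanes $\mathsf C,\mathsf E,\mathsf S$ at the heights $0,L,2L$. Each site in any other layer hosts one *transit node* with $\mathcal Y_z:=\mathbb R^r$. The total number $m$ of nodes depends only on $R$.

Let $\delta>0$ be small and rational. We identify each node in layer $k$ and at height $h$ with a real number $z$ such that
$$
|z-kT-\delta h|\le\delta/8\qquad\text{and}\qquad e^{\mathrm iz}\in\mathbb Q(\mathrm i).
$$
Let $Z$ be the set of these $m$ distinct numbers and $\bar Z:=Z+2\pi\mathbb Z$. A point of $\bar Z$ represents the node to which it is congruent. We also require the Sidon property

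**(S)** for each $s\notin2\pi\mathbb Z$ there is at most one $z\in Z$ with $z+s\in\bar Z$.

Such a choice exists. Rational points are dense on the unit circle, and when the nodes are placed one by one, (S) excludes only finitely many residues at each step.

Finally, choose a rational $T_0$ with $|T_0-T|\le\delta/8$, and put
$$
\mathcal I_1:=[T_0-2\delta,T_0+2\delta],\qquad \mathcal I_R:=[T_0-2R\delta,T_0+2R\delta].
$$

**Lemma 8.** *For all sufficiently small $\delta$ the following hold.*

*(a) Every arc of the graph is realized by a path in $\bar Z$ with $L$ gaps in $\mathcal I_1$. Its interior points are transit nodes, and its duration is at least $1$.*

*(b) Every path in $\bar Z$ with gaps in $\mathcal I_R$ advances by one layer per step. Consecutive stage nodes on it are joined by an arc.*

*(c) If such a path is in layer $L/2$, its next four steps are determined by its current position.*

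### 4.3 The Plant

Let $N:=m(m+1)$, $\mu:=5$ and $\Omega:=\operatorname{diag}(\frac12,\frac32,\dots,N-\frac12)$. Define
$$
D_s:=e^{\mathrm i\Omega s},\qquad v(t):=D_t(1,\dots,1)^T .
$$
Then $v(t+2\pi)=-v(t)$. By the Vandermonde determinant, up to $N$ vectors $v(t)$ are linearly independent if their arguments are distinct modulo $2\pi$.

The state space is $\mathbb C^N\otimes\mathbb C^{1+r}$. We regard its elements as having $1+r$ columns, where $x^0$ is the first column and $x^1$ collects the others. In (4) we take
$$
A_0:=\mathrm i\Omega,\qquad A_1:=(\mathrm i\Omega+\mu I)\otimes I_r,
$$
and we let $\Pi$ be the orthogonal projection with kernel
$$
W:=\operatorname{span}_{\mathbb C}\{v(z)\otimes(1,y):z\in Z,\ y\in\mathcal Y_z\}.
$$
Since $e^{-\mathrm iz/2}v(z)\in\mathbb Q(\mathrm i)^N$, the matrix $B=A\Pi$ has entries in $\mathbb Q(\mathrm i)$ and is computable from the instance. The matrix $A$ does not depend on the instance. We will repeatedly use
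$$
e^{A^*\tau}\big(v(t)\otimes(1,y)\big)=v(t-\tau)\otimes(1,e^{\mu\tau}y). \tag{7}
$$

**Lemma 9.** *For all $\delta$ below a bound that depends only on $R$, the following hold.*

*(a) If $s$ is a sum of one to four elements of $\mathcal I_R$, then $0<s<2\pi$ and $D_s-I$ is invertible.*

*(b) For every instance, the feedback $K$ required in Lemma 1 exists for $\mathcal I=\mathcal I_R$.*

We fix $\delta$ such that Lemmas 8 and 9 apply and $2R\delta<T_0$, and then we fix $Z$ and $T_0$. These choices are independent of the instance.

Every column of an element of $W$ lies in $W_0:=\operatorname{span}_{\mathbb C}\{v(z):z\in Z\}$. The next lemma forces the obstructions of Lemma 1 onto the graph.

**Lemma 10.** *Let $s_0<\dots<s_4$ have consecutive gaps in $\mathcal I_R$. Let $\beta\in\{0,\mu\}$ and $E_j:=e^{-\beta s_j}D_{s_j}$. Suppose that $0\ne g\in\mathbb C^N$ satisfies $(E_j-E_0)g\in W_0$ for all $j$. Then $g$ is a multiple of $v(t)$ for some $t$ with $t+s_j\in\bar Z$ for all $j$.*

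### 4.4 Proof of Theorem 3

**Step 1: If the instance is nonnegative, no causal controller stabilizes (1) for $\mathcal I_1$.**

Fix a controller, a stage node $z_0$ and $y_0\in\mathcal G_{z_0}$, and let $x(0):=v(z_0)\otimes(1,y_0)$. We construct a sampling sequence along which the following holds at every $L$-th instant:
$$
z:=z_0+t_k\text{ is a stage node, and }\langle\lambda,x_k\rangle\ge1\text{ for some }\lambda=v(z)\otimes(1,y),\ y\in\mathcal G_z. \tag{8}
$$
These vectors $\lambda$ are uniformly bounded, so (8) excludes $x_k\to0$. It holds for $k=0$.

Assume (8) and write $y=\sum_j\alpha_jy_j$ as in Lemma 7(b). Let $z_j\in\bar Z$ be the endpoint of the path from $z$ that Lemma 8(a) provides for the $j$-th term. The numbers $p_j:=e^{-\mu(z_j-z)}\alpha_j$ have a sum of at most $56e^{-5}<1$. By appending a suitable multiple of the representation of $0$, we achieve $\sum_jp_j=1$. Define
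$$
\ell_j(s):=e^{A^*(z_j-s)}\big(v(z_j)\otimes(1,y_j)\big).
$$
By (7), $\lambda=\sum_jp_j\ell_j(z)$. Moreover, $\ell_j(s)\in W$ at each point $s>z$ of the $j$-th path, because transit nodes admit all labels.

Since $\lambda\in W$, we have $\langle\lambda,x_k+\Pi u_k\rangle\ge1$. Once $u_k$ is known, we can therefore choose $j$ with $\langle\ell_j(z),x_k+\Pi u_k\rangle\ge1$. We take the next $L$ sampling intervals along the $j$-th path. By (5), at every step $q$,
$$
\langle\ell,x_{q+1}\rangle=\langle e^{A^*\tau_q}\ell,\,x_q+\Pi u_q\rangle\qquad\text{for all }\ell\in W.
$$
So the pairing of $\ell_j$ with the state is at least $1$ after the first step. It remains unchanged along the rest of the path, whatever the inputs are. This gives (8) at the instant $k+L$.

In Steps 2 to 4 we assume that alternative (ii) of Lemma 1 holds for $\mathcal I_R$, and we show that the instance is nonnegative.

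**Step 2: The sampling instants follow the graph.**

By (6), $\lambda_k-\lambda_0\in W$ almost surely. Apply Lemma 10 with $\beta=0$ to $\lambda_0^0$ along one typical sequence. After multiplying all $\lambda_k$ by a complex constant, we get $\lambda_0^0=v(z_0)$ with $z_0\in\bar Z$.

It follows that $\lambda_k^0=v(z_k)\in W_0$ for $z_k:=z_0+t_k$. By linear independence, $z_k\in\bar Z$ for all $k$, almost surely. Each history thus has at most $m$ one-step continuations, and conditional expectations are finite sums. From now on we consider only histories of positive probability.

**Step 3: All $\lambda_k$ lie in $W$.**

By Lemma 8(b), there is a deterministic $k$ for which $z_k$ is in layer $L/2$. By Lemma 8(c), the intervals $\tau_k,\dots,\tau_{k+3}$ are determined by $z_k$. Hence (6) gives
$$
\lambda_{k+j}=e^{-A^*(t_{k+j}-t_k)}\lambda_k,\qquad j=0,\dots,4.
$$
Lemma 10 therefore applies to each nonzero column of $\lambda_k$. Such a column is a multiple of $v(t)$ with $t,\,t+\tau_k\in\bar Z$, and (S) implies $t\equiv z_k$ modulo $2\pi$.

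Thus $\lambda_k\in v(z_k)\otimes\mathbb C^{1+r}$. This space lies in $W$ because $z_k$ is a transit node. Since $\Pi\lambda_k$ does not depend on $k$ or on the history, it always vanishes.

**Step 4: Construction of a labelled tree.**

Expand $\lambda_k\in W$ along the vectors $v(z)$, $z\in Z$, and write the term belonging to $z_k$ as $v(z_k)\otimes(1,\tilde y_k)$. Then $y_k:=\operatorname{Re}\tilde y_k$ lies in $\mathcal Y_{z_k}$.

By (7), the middle equation in (6) involves at most $m(m+1)=N$ vectors $v(t)$. We may therefore compare the coefficients of $v(z_k)$, which yields
$$
y_k=\mathbb E\big[e^{\mu\tau_k}y_{k+1}\mid\mathcal F_k\big].
$$
Take a history that ends at a stage node as the root, and extend it by $L$ steps per generation. Weight each child by its conditional probability times $e^{\mu\Delta}$, where $\Delta>0$ is the elapsed time. By Lemma 8(b), this is a labelled tree. By Lemma 7(a), the instance is nonnegative.

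**Step 5: Conclusion.**

If the instance is not nonnegative, Steps 2 to 4 exclude alternative (ii). By Lemmas 9(b), 1 and 2, some controller (3) then stabilizes (1) exponentially for $\mathcal I_R$.

Now pass to real coordinates, multiply $A$ and $B$ by $T_0$, and put $\varepsilon:=2\delta/T_0$. Nonnegative instances yield case (b) of the theorem, and all other instances yield case (a). Lemma 6 gives the undecidability.

For the additional promise, apply Lemma 1 to $\mathcal I=\{\tau\}$ with $\tau\in\mathcal I_R$. In alternative (ii), Step 2 would give $z_0,\,z_0+\tau,\,z_0+2\tau\in\bar Z$, which contradicts (S). So alternative (i) holds for every instance. ∎

## 5 Example

To illustrate the mechanism, take $d=1$, $a_0=c=1$, $M_1=\frac12$ and $M_2=\pm\frac12$, and follow the representations in the proof of Lemma 7(b). The start node injects the value $1$. At the next visit to stage 1, the test node receives the weight $1$, and the letter nodes receive the values $\frac12$ and $\pm\frac12$. One period later, these two values are the weights of the test node on the two branches.

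For $M_2=\frac12$, all such weights are nonnegative. They define the sampling strategy of Step 1, which defeats every controller for $\mathcal I_1$. For $M_2=-\frac12$, the second branch would require a negative probability. No obstruction exists, and an impulsive LTI controller stabilizes the plant on the whole range $\mathcal I_R$.

## 6 Conclusion

We have shown that stabilizability of rational sampled-data systems under a range dwell-time condition is undecidable, and that their jitter margin cannot be approximated within any constant factor. Both statements hold for every controller class between impulsive LTI and arbitrary causal controllers.

Our plants have many inputs and eigenvalues on the imaginary axis, and their order grows with the factor $R$. We make no claim about single-input plants, plants of small order, or plants without undamped modes. Whether the jitter margin is computable in these cases is a natural question for future work.

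## Appendix A. Technical Proofs

**Proof of Lemma 1.** Put $u_k=Kx_k^1+f_k$ and $G(\tau):=(e^{A\tau}-I)\Pi$. Then
$$
x_{k+1}=F(\tau_k)x_k+G(\tau_k)f_k,\qquad F(\tau):=e^{A\tau}+G(\tau)\begin{pmatrix}0&K\end{pmatrix}.
$$
The matrix $F(\tau)$ is block upper triangular. Its first diagonal block is the unitary matrix $e^{A_0\tau}$, and its second one generates a uniformly exponentially stable system.

Let $\mathcal T:=\mathcal I^{\mathbb N_0}$ be the compact space of sequences $\boldsymbol\tau$, and let $\sigma$ be the left shift. For $f=0$, the limit
$$
\Psi(\boldsymbol\tau)x_0:=\lim_{k\to\infty}e^{-A_0t_k}x_k^0
$$
exists uniformly on $\mathcal T$, because the increments are bounded by a multiple of $|x_k^1|$. For a unit vector $\xi$ define $\psi_k:=\Psi(\sigma^k\boldsymbol\tau)^*e^{A_0t_k}\xi$. These vectors are continuous in $(\xi,\boldsymbol\tau)$ and uniformly bounded, and they satisfy
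$$
\psi_k^0=e^{A_0t_k}\xi,\qquad\psi_k=F(\tau_k)^*\psi_{k+1}.
$$
A *probe* is a finite sequence $f$ of continuous functions $f_k(\tau_0,\dots,\tau_{k-1})$, continued by zero. Its response from $x_0=0$ satisfies, uniformly in $\xi$ and $\boldsymbol\tau$,
$$
\lim_{k\to\infty}\langle\xi,e^{-A_0t_k}x_k^0\rangle=\Phi_{\xi,f}(\boldsymbol\tau):=\sum_k\langle\psi_{k+1},G(\tau_k)f_k\rangle .
$$

*Case 1: For every $\xi$, some probe has $\Phi_{\xi,f}<0$ on $\mathcal T$.* By compactness, there are $\gamma>0$ and finitely many probes such that each $\xi$ has one with $\Phi_{\xi,f}\le-\gamma$. There are then $C\ge1$ and $\rho<1$ with the following two properties for all large $q$.

- The response to this probe satisfies $|g|\le C$ and $\langle\xi,g\rangle\le-\gamma/2$ for $g:=e^{-A_0t_q}x_q^0$, as well as $|x_q^1|\le C\rho^q$.
- The free response to $(0,x_0^1)$ satisfies $|x_q^0|\le C|x_0^1|$ and $|x_q^1|\le C\rho^q|x_0^1|$.

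For $\eta:=\gamma/(2C^2)$ we have $|\xi+\eta g|\le1-\eta\gamma/4$. Given $x_0$, write $x_0^0=|x_0^0|\xi$ and apply the probe $\eta|x_0^0|f$. By superposition,
$$
|x_q^0|\le(1-\eta\gamma/4)|x_0^0|+C|x_0^1|,\qquad
|x_q^1|\le C\rho^q\big(\eta|x_0^0|+|x_0^1|\big).
$$
For large $q$, the norm $|x^0|+2C|x^1|$ thus contracts by a fixed factor. Repeating the procedure gives (i).

*Case 2: For some $\xi$, no probe has this property.* The functions $\Phi_{\xi,f}$ then form a subspace of $C(\mathcal T)$ that misses the open cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, some probability measure $\mathbb P$ on $\mathcal T$ annihilates this subspace.

Let $\mathcal P$ be the set of all pairs $(\xi,\mathbb P)$ with this annihilation property. It is nonempty, and compact for the weak topology on measures. For such a pair put $\lambda_k:=\mathbb E[\psi_k\mid\mathcal F_k]$. Annihilation is equivalent to
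$$
\mathbb E[G(\tau_k)^*\lambda_{k+1}\mid\mathcal F_k]=0\quad\text{for all }k.
$$
Together with the properties of $\psi_k$, this gives the first two equations in (6). It also shows that $\Pi\lambda_k$ is a martingale.

Choose the pair in $\mathcal P$ to maximize the continuous function $|\Pi\lambda_0|$. Almost surely, the pair formed by $e^{A_0t_k}\xi$ and the conditional law of $\sigma^k\boldsymbol\tau$ given $\mathcal F_k$ again belongs to $\mathcal P$; it suffices to check this on a countable dense family of probes. The initial vector of this new pair is $\lambda_k$. Hence $|\Pi\lambda_k|\le|\Pi\lambda_0|$ almost surely. Since $\mathbb E[\Pi\lambda_k]=\Pi\lambda_0$, strict convexity of the norm yields $\Pi\lambda_k=\Pi\lambda_0$. This proves (ii). ∎

**Proof of Lemma 2.** We use real coordinates and write $x_{k+1}=\mathcal A(\tau_k)x_k+\mathcal B(\tau_k)u_k$. Define
$$
V(x):=\inf\,\sup_{\boldsymbol\tau,k}\rho^{-k}|x_k|,
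$$
where $x_0=x$ and the infimum runs over all inputs $u_k(\tau_0,\dots,\tau_{k-1})$. By linearity of the dynamics, $V$ is a norm with $|x|\le V(x)\le C|x|$.

Fix $\rho<\rho_1<\rho_2<1$. If $V(x)=1$, the first input $u$ of a nearly optimal choice satisfies $V(\mathcal A(\tau)x+\mathcal B(\tau)u)\le\rho_1$ for all $\tau\in\mathcal I$. Choose finitely many such $x$ whose symmetric convex hull contains the $V$-ball of radius $\rho_2$. Collect them and their inputs as the columns of matrices $X$ and $U$. For each $\tau\in\mathcal I$ there is then a matrix $P_\tau$ with
$$
\mathcal A(\tau)X+\mathcal B(\tau)U=XP_\tau,\qquad\|P_\tau\|_1\le\rho_1/\rho_2.
$$
Let $X^+$ be a right inverse of $X$. A partition of unity and the Weierstrass theorem give polynomial matrices $P$ for which $\|P(\tau)\|_1$ exceeds $\rho_1/\rho_2$ by arbitrarily little and the residual $Q:=\mathcal AX+\mathcal BU-XP$ is arbitrarily small on $\mathcal I$. We choose $P$, of degree $q$, such that
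$$
\max_{\tau\in\mathcal I}\|P(\tau)+X^+Q(\tau)\|_1<1.
$$
Let the controller state be $(p^0,\dots,p^q)$, with $\dot p^j=p^{j+1}$ for $j<q$ and $\dot p^q=0$. At $t_k$ put
$$
\zeta_k:=p^0(t_k^-)+X^+\big(x_k-Xp^0(t_k^-)\big),\qquad u_k:=U\zeta_k,\qquad p^j(t_k):=P^{(j)}(0)\zeta_k.
$$
This controller has the form (3). It satisfies $x_k=X\zeta_k$ and $p^0(t_{k+1}^-)=P(\tau_k)\zeta_k$. Therefore $\zeta_{k+1}=(P(\tau_k)+X^+Q(\tau_k))\zeta_k$, so $\zeta_k$ decays exponentially. On $[t_k,t_{k+1})$, all closed-loop signals are bounded by a multiple of $|\zeta_k|$. ∎

**Proof of Lemma 8.** For small $\delta$, a gap in $\mathcal I_R$ can only join consecutive layers. A step between consecutive layers with height difference $\Delta h$ has a length within $3\delta/8$ of $T_0+\delta\,\Delta h$. So all steps with $|\Delta h|\le1$ have their gap in $\mathcal I_1$, and all steps with gap in $\mathcal I_R$ have $|\Delta h|\le2R$.

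(a) Follow a horizontal line or a diagonal. The duration tends to $LT=\pi/2$ as $\delta\to0$.

(b) We must exclude a passage between the heights $0$ and $2L$ from one stage to the next. The pattern of sites is invariant under $h\mapsto2L-h$ and under $j\mapsto2L-j$. It thus suffices to exclude a path from height $0$ at $j=0$ to height $2L$ at $j=L$.

Just before such a path first reaches height $2L$, it has a height in $[2L-2R,2L)$. It then lies on the diagonal $2L-j$ with $j\le2R$. But after at most $2R$ steps its height is at most $4R^2<2L-2R$, a contradiction.

(c) The layers $L/2,\dots,L/2+4$ contain only transit nodes. In consecutive layers among these, sites on different lines differ in height by more than $2R$, since $L/2\ge10R$ and $L-8>2R$. So the path must stay on its line. ∎

**Proof of Lemma 9.** (a) For $1\le j\le4$ we have $0<jT<2\pi$. The eigenvalues of $D_{jT}$ are $\exp(\mathrm i\pi(2\nu+1)j/(4L))$ for $0\le\nu<N$. They differ from $1$ because $8$ does not divide $(2\nu+1)j$. The claim follows by continuity.

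(b) Define subspaces of $\mathbb C^r$ by
$$
\Lambda_0:=\{b_1=b_2=0,\ \theta=0\},\qquad\Lambda_{2L}:=\{a=0,\ \theta=\kappa=0\},
$$
and $\Lambda_k:=\mathbb C^r$ for the other layers. Then $\bigcap_k\Lambda_k=\{0\}$, and $\Lambda_k$ contains the direction space of $\mathcal Y_z$ for each node $z$ in layer $k$. Let $H_k$ be the span of the vectors $v(z)$ in layer $k$, and put $W':=\bigoplus_kH_k\otimes\Lambda_k$. This space does not depend on the instance.

The range of $u\mapsto(\Pi u)^1$ is the orthogonal complement of $\{g:(0,g)\in W\}$. The latter space lies in $W'$, because the vectors $v(z)$ are independent. Hence the range contains the range of the orthogonal projection $\Pi'$ with kernel $W'$. It therefore suffices to find a stabilizing gain for the pairs $(e^{A_1\tau},(e^{A_1\tau}-I)\Pi')$, $\tau\in\mathcal I_R$.

Let $m_k$ be the number of nodes in layer $k$. Taking divided differences shows that, as $\delta\to0$, the space $H_k$ converges to $\operatorname{span}\{v^{(j)}(kT):j<m_k\}$, uniformly in the choice of the positions. This limit lies in
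$$
\hat H_k:=\operatorname{span}\{v^{(j)}(kT):j<m\}.
$$
The sum of the $\hat H_k$ is direct by the confluent Vandermonde determinant, since $4Lm\le m^2\le N$. Consequently, $\Pi'$ converges to an orthogonal projection $\Pi^\circ$ whose kernel lies in $\bigoplus_k\hat H_k\otimes\Lambda_k$.

We claim that $(e^{A_1T},(e^{A_1T}-I)\Pi^\circ)$ is controllable. Otherwise the Hautus test gives an eigenvector $g$ of $e^{A_1^*T}$ with $\Pi^\circ(e^{A_1^*T}-I)g=0$. The eigenvalue has modulus $e^{\mu T}\ne1$, so $g=\sum_kg_k$ with $g_k\in\hat H_k\otimes\Lambda_k$.

For every subspace $\Lambda$, the matrix $e^{A_1^*T}$ maps $\hat H_k\otimes\Lambda$ bijectively onto $\hat H_{k-1}\otimes\Lambda$. As $g$ is an eigenvector, it maps $g_k$ to a nonzero scalar times $g_{k-1}$. Thus $g_k\in\hat H_k\otimes\bigcap_j\Lambda_j=\{0\}$ for all $k$, a contradiction.

Some gain therefore makes the limit system a strict contraction in a suitable norm. By continuity, the same gain works for $\Pi'$ and all $\tau\in\mathcal I_R$ once $\delta$ is small. ∎

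**Proof of Lemma 10.** By Lemma 9(a), the $s_j$ are distinct modulo $2\pi$, and $E_j-E_i$ is invertible for $i\ne j$. For $\beta=\mu$, invertibility follows by comparing the moduli of the diagonal entries.

Put $g_{ij}:=(E_j-E_i)g\in W_0$. The *support* of $g_{ij}$ is the set of $z\in Z$ at which its expansion along the $v(z)$ has a nonzero coefficient. Since the $E_j$ commute,
$$
E_kg_{ij}+E_ig_{jk}+E_jg_{ki}=0 \tag{A.1}
$$
for distinct $i,j,k$. This identity involves at most $3m\le N$ vectors $v(t)$, so each of them must cancel. Hence every $z$ in the support of $g_{ij}$ satisfies
$$
z+s_k-s_i\in\bar Z\quad\text{or}\quad z+s_k-s_j\in\bar Z. \tag{A.2}
$$
Take $z$ in the support of $g_{01}\ne0$ and apply (A.2) for $k=2,3,4$. Two of these values of $k$ lead to the same index $i\in\{0,1\}$. With $t:=z-s_i$ we obtain three distinct indices, which we now call $i,j,k$, such that $t+s_i$, $t+s_j$ and $t+s_k$ lie in $\bar Z$.

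By (A.2) and (S), the support of $g_{ij}$ lies in $\{t+s_i,t+s_j\}$ modulo $2\pi$. The analogous statements hold for $g_{jk}$ and $g_{ki}$. Since $g_{ij}+g_{jk}+g_{ki}=0$, there are scalars $\alpha_i,\alpha_j,\alpha_k$ such that
$$
g_{ij}=(\alpha_jE_j-\alpha_iE_i)v(t),
$$
and likewise after cyclic permutation of the indices. Substituting into (A.1) gives
$$
\big[(\alpha_j-\alpha_k)E_jE_k+(\alpha_k-\alpha_i)E_kE_i+(\alpha_i-\alpha_j)E_iE_j\big]v(t)=0.
$$
The vectors $E_jE_kv(t)$, $E_kE_iv(t)$ and $E_iE_jv(t)$ are independent, so all three scalars equal some $\alpha$. Thus $(E_j-E_i)(g-\alpha v(t))=0$, which means $g=\alpha v(t)$ with $\alpha\ne0$.

For any remaining index $l$, both $(E_l-E_i)v(t)$ and $E_iv(t)$ lie in $W_0$. Hence $v(t+s_l)\in W_0$, and linear independence gives $t+s_l\in\bar Z$. ∎
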